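# The Unique Normal Form of Tensor Trains, One Entry at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vilmart recently defined a normal form for tensor trains over any field, and proved that every tensor has exactly one once the order of the modes is fixed. The zero tensor is represented, by convention, by the null train. That proof rests on a unique matrix factorisation and on the algebra of echelon matrices.

We give a short combinatorial proof of the same theorem. The entries of the tensor are visited in lexicographic order. We show that each entry contributes exactly one free scalar to the normal form, and that one linear equation in one unknown fixes this scalar. Existence and uniqueness follow together, without matrix factorisation, elimination or rank arguments.

For completeness, we also give a direct proof of Vilmart's reduction result: a train of size $s$ and largest rank $r$ can be normalised in $\mathcal O(rs)$ field operations, and its normal form has minimal ranks for the given mode order.

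## 1 Introduction

A tensor train [8] stores a multidimensional array as a sequence of families of matrices, each entry of the array being a matrix product. Many trains describe the same array. A unique normal form removes this redundancy and turns equality of tensors into equality of their representations, as reduced decision diagrams do for boolean functions.

Vilmart [9] obtained such a form over every field. The proof first establishes the existence and uniqueness of the LDPU matrix decomposition, a relative of the generalised Bruhat decomposition [4, 5]. It then uses five lemmas on products, Kronecker products, right inverses and factors of echelon matrices. Several inductions on reshaped partial products of cores, carried out with string diagrams, complete the argument.

In concurrent work, de Colnet and Szeider [2] gave a canonical form for tree tensor networks over $\mathbb Q$ that compute boolean functions, by choosing a reduced row-echelon basis at each cut. Theirs is a different form: the echelon matrices in Vilmart's are in general not reduced.

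*We prove Vilmart's theorem, for the same normal form and over every field, by one induction on the entries of the tensor. The only algebra in the proof is the solution of equations $\beta+\alpha\lambda=\gamma$ with $\alpha\neq0$.*

We view a train as a weighted graph, and give each edge a *key*: the least index read by a source-to-sink path through it. In a normal form, the edges of key $w$ make up a single path. The edges of smaller key dictate its position, and only its first weight is free. This weight has no effect on the entries before $w$, and it can give the entry at $w$ any value, in exactly one way.

Several ingredients are borrowed. The graph is that of [9, Section 2.1], and is an algebraic branching program in the sense of Nisan [7]. Inserting sorted words, by branching off a known prefix and rejoining a known suffix, is how Daciuk, Mihov, Watson and Watson [3] build minimal acyclic deterministic automata. Correcting one discrepancy at a time is the principle of the Berlekamp–Massey algorithm [6], and prefix-closed sets of words are a classical tool for weighted automata [1]. Our contribution is the bijection of Proposition 5, which shows that such insertions generate exactly Vilmart's normal forms. No result from the cited works is used in our proofs.

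Section 2 recalls tensor trains and their graphs, and Section 3 introduces keys. Section 4 defines the normal form and proves the main theorem from two lemmas and the bijection. Section 5, on which the main theorem does not depend, treats reduction and minimality. Proofs omitted from the body are written out in Appendix B.

## 2 Tensor Trains

Fix a field $F$, an order $d\geq1$ and mode dimensions $n_1,\dots,n_d$. An *index* is a word $w=i_1\cdots i_d$ with $0\leq i_k<n_k$. Words of equal length are compared lexicographically, and $\varepsilon$ is the empty word. Rows and columns are numbered from $0$.

**Definition 1.** A *tensor train* $C=(C_1,\dots,C_d)$ consists of matrices $C_k[i]\in F^{r_{k-1}\times r_k}$ for $0\leq i<n_k$, where $r_0=r_d=1$. It represents the tensor
$$T_C[i_1\cdots i_d]=C_1[i_1]\cdots C_d[i_d].$$
Its *cores* are the $C_k$, its *ranks* are the $r_k$, and its *size* is $\sum_k n_kr_{k-1}r_k$. The *null train* has $r_1=\dots=r_{d-1}=0$ and no non-zero entry.

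### 2.1 Graphical representation

We identify a train with a graph on levels $0,\dots,d$, where level $k$ has nodes $0,\dots,r_k-1$. Each **non-zero** entry $C_k[i][a,b]$ is the *weight* of an edge $a\xrightarrow{i}b$ from level $k-1$ to level $k$.

The node of level $0$ is the *source*, that of level $d$ is the *sink*, and a *route* is a path from source to sink. A path *reads* the word formed by its letters, and its weight is the product of the weights of its edges. Expanding the matrix product gives
$$T_C[w]=\text{the sum of the weights of the routes that read }w.\tag{1}$$

## 3 Least Paths

A train is *trim* if every node lies on a route. For a node $a$ of a trim train, let $u_a$ be the least word read by a path from the source to $a$. Let $v_a$ be the least word read by a path from $a$ to the sink. For $b$ other than the source and $a$ other than the sink,
$$u_b=\min\{u_ci : c\xrightarrow{i}b\},\qquad v_a=\min\{iv_c : a\xrightarrow{i}c\}.\tag{2}$$

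The *key* $\kappa$ of a node or edge is the least word read by a route through it:
$$\kappa(a)=u_av_a,\qquad \kappa(a\xrightarrow{i}b)=u_a\,i\,v_b .$$
The key and level of a node thus determine both $u_a$ and $v_a$. These notions depend only on which edges are present, so cancellations in (1) do not affect them.

## 4 The Normal Form

Call a matrix *row-echelon* if it has no zero row, and the first non-zero entries of its successive rows, its *pivots*, lie in strictly increasing columns. It is *unit* if all its pivots are $1$. A matrix is *column-echelon* if its transpose is row-echelon.

**Definition 2** (Vilmart [9]). A train is *in normal form*, or *normal*, if it is the null train, or if there are permutations $\pi_0,\dots,\pi_d$ of its levels such that, for $1\leq k\leq d$:

- **(H)** The matrix $H_k=(C_k[0]\mid\cdots\mid C_k[n_k-1])$ is row-echelon, and unit if $k>1$.
- **(L)** The matrix $L_k$ given by $L_k[pn_k+i,\,q]=C_k[i][\pi_{k-1}(p),\pi_k(q)]$ is column-echelon. Moreover, the pivot row of each column $q$ vanishes in all columns $q'$ with $\pi_k(q')>\pi_k(q)$.

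This is the definition of [9] written in coordinates. If $P_k$ is the permutation matrix with $P_k[q,\pi_k(q)]=1$, then $L_k=\operatorname{intertwine}(C_k,n_k,P_{k-1})P_k^{-1}$, and the last clause says that $L_k$ is $P_k$-conditioned. The full-rank requirements of [9] are part of our notion of echelon matrix. We list the null train explicitly, since it is the form that [9] assigns to the zero tensor.

### 4.1 Reading the conditions on the graph

The two recurrences in (2) locate the pivots of $L_k$ and of $H_k$. This turns Definition 2 into a statement about paths.

**Lemma 3.** *A non-null train is normal if and only if it is trim and satisfies the following.*

- **(N1)** *On each level, $v_0<v_1<\cdots$, and the words $u_a$ are pairwise distinct.*
- **(N2)** *Every edge $a\xrightarrow{i}b$ with $v_a=iv_b$ has weight $1$, unless $a$ is the source.*
- **(N3)** *If $f$ is an edge $a\xrightarrow{i}b$ and $c$ is a node with $u_c=u_ai$, then $\kappa(f)\leq\kappa(c)$.*

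*In that case, $\pi_k$ necessarily lists level $k$ by increasing $u_a$.*

In a normal train, we *name* each node $a$ other than the source by the word $v_a$. The sink is named $\varepsilon$. The length of a name gives its level, and by (N1) sorting the names gives back the numbering.

The *tail* of a word $y$ is the path from $y$ to $\varepsilon$ through the successive suffixes of $y$, along edges $jx\xrightarrow{j}x$ of weight $1$.

**Lemma 4.** *In a non-null normal train:*

1. *the set of words $u_a$ is closed under prefixes, and exactly one path from the source to $a$ reads $u_a$;*
2. *exactly one path from the node named $y$ to the sink reads $y$, namely the tail of $y$.*

### 4.2 Building up arbitrary tensors

List the indices as $w_1<\dots<w_N$. Let $\mathcal N_m$ be the set of normal trains whose edges all have keys in $\{w_1,\dots,w_m\}$. Then $\mathcal N_0$ contains only the null train, and $\mathcal N_N$ contains all normal trains.

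Let $C\in\mathcal N_{m-1}$ and $w=w_m$. Among the nodes $a$ such that $u_a$ is a prefix of $w$, take the one with $u_a$ longest. If $C$ is null, take the source, with $u_a=\varepsilon$. Since all keys in $C$ are smaller than $w$, this node is not the sink, so we can write
$$w=u_a\,i\,z$$
with $i$ a letter. Let $\alpha$ be the weight of the path from the source to $a$ that reads $u_a$. It is a product of non-zero scalars, possibly empty, so $\alpha\neq0$.

For $\lambda\in F$, define the *insertion* $C^\lambda$ as follows:

- if $\lambda=0$, then $C^\lambda=C$;
- otherwise, $C^\lambda$ is the union of $C$, an edge $a\xrightarrow{i}z$ of weight $\lambda$, and the tail of $z$.

Nodes with the same name are identified in this union. By Lemma 4, once the tail of $z$ meets a node of $C$, the rest of it already belongs to $C$.

**Proposition 5.** *For $1\leq m\leq N$, the map $(C,\lambda)\mapsto C^\lambda$ is a bijection from $\mathcal N_{m-1}\times F$ to $\mathcal N_m$. Moreover,*
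$$T_{C^\lambda}[x]=T_C[x]\quad\text{for }x<w_m,\qquad T_{C^\lambda}[w_m]=T_C[w_m]+\alpha\lambda.\tag{3}$$

The idea is that a non-trivial insertion creates one route reading $w_m$ and none reading a smaller word, so it disturbs no existing key. Conversely, (N3) forces the edges of key $w_m$ to branch off at the node $a$. The full proof is in Appendix B.

### 4.3 Unique characterisation

**Theorem 6** (Vilmart [9]). *Over any field $F$, every tensor $T\in F^{n_1\times\dots\times n_d}$ is represented by exactly one train in normal form.*

*Proof.* We show by induction on $m$ that exactly one train of $\mathcal N_m$ agrees with $T$ on $w_1,\dots,w_m$. For $m=0$, it is the null train.

For $m\geq1$, Proposition 5 writes each train of $\mathcal N_m$ uniquely as $C^\lambda$ with $C\in\mathcal N_{m-1}$. By (3), this train agrees with $T$ on $w_1,\dots,w_m$ if and only if $C$ agrees with $T$ on $w_1,\dots,w_{m-1}$ and
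$$\lambda=\alpha^{-1}\big(T[w_m]-T_C[w_m]\big).$$
By the induction hypothesis, exactly one pair $(C,\lambda)$ qualifies. The case $m=N$ is the theorem. ∎

**Example 7.** Take the tensor of $\mathbb Q^{2\times2\times3}$ whose entries, in lexicographic order, are
$$0,\ 0,\ 1,\ -1,\ 1,\ 2,\ 2,\ -1,\ -1,\ 1,\ 0,\ 2.$$
The insertions, listed in Appendix A, produce
$$H_1=\left(\begin{array}{cc|cc}0&1&2&0\end{array}\right),\quad
H_2=\left(\begin{array}{ccc|ccc}1&\frac12&0&\frac12&\frac12&\frac12\\0&0&1&-1&0&0\end{array}\right),\quad
H_3=\left(\begin{array}{c|c|c}1&-1&-2\\0&1&3\\0&0&1\end{array}\right).$$
These are the cores that [9, Figure 3] obtains from three LDPU decompositions.

## 5 Reduction of Tensor Trains

The construction above reads the whole tensor. When the input is already a train, the two sweeps of [9] avoid this cost. We restate them with elementary row and column operations, which makes their correctness quick to check.

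### 5.1 First sweep

For $k=d,\dots,2$, use Gaussian elimination to write $H_k=XU$, where $U$ is unit row-echelon with $\operatorname{rank}H_k$ rows. Replace $H_k$ by $U$, and each $C_{k-1}[i]$ by $C_{k-1}[i]X$. If $C_1$ ends up with no non-zero entry, return the null train.

### 5.2 Second sweep and full reduction

For $k=1,\dots,d-1$, with $\pi_{k-1}$ already known, view the core $C_k$ as the matrix
$$M[pn_k+i,\,b]=C_k[i][\pi_{k-1}(p),b].$$
Treat its columns $b$ from left to right:

- If column $b$ is zero, delete it, together with row $b$ of $H_{k+1}$.
- Otherwise, let $\rho$ be the row of its first non-zero entry. For each $c>b$, put $t=M[\rho,c]/M[\rho,b]$. Subtract $t$ times column $b$ from column $c$ in $M$, and add $t$ times row $c$ to row $b$ in $H_{k+1}$.

Then let $\pi_k$ sort the remaining columns by the row of their first non-zero entry.

**Theorem 8** (Vilmart [9]). *The two sweeps bring a train of size $s$ and largest rank $r$ to its normal form in $\mathcal O(rs)$ field operations, without increasing any rank.*

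By Theorem 6, all trains that represent a given tensor lead to the same result. Hence:

**Corollary 9.** *Among the trains representing a tensor with a given mode order, the normal form minimises every rank, and therefore the size.*

## 6 Conclusion

Normal forms are parametrised freely by one scalar per index, and the entries of the tensor depend on these scalars in a triangular way with non-zero diagonal coefficients. This accounts for both existence and uniqueness. It also explains the permutations in the definition: the nodes of a level are numbered by their least outgoing word, and $\pi_k$ sorts them by their least incoming word. Elimination is needed only to compute the form efficiently from another train.

## References

1. J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
2. A. de Colnet and S. Szeider. Factor rank: a canonical algebraic generalization of tree decision diagrams. arXiv:2611.10842, 2026.
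3. J. Daciuk, S. Mihov, B. W. Watson and R. E. Watson. Incremental construction of minimal acyclic finite-state automata. *Computational Linguistics*, 26(1):3–16, 2000.
4. J.-G. Dumas, C. Pernet and Z. Sultan. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. *Journal of Symbolic Computation*, 83, 2017. arXiv:1601.01798.
5. W. Manthey and U. Helmke. Bruhat canonical form for linear systems. *Linear Algebra and its Applications*, 425, 2007.
6. J. L. Massey. Shift-register synthesis and BCH decoding. *IEEE Transactions on Information Theory*, 15(1):122–127, 1969.
7. N. Nisan. Lower bounds for non-commutative computation. In *Proceedings of STOC*, 1991.
8. I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.
9. R. Vilmart. A unique normal form for tensor trains over arbitrary fields. arXiv:2607.06271, 2026.

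## A Details of Example 7

The indices $000$ and $001$ give $\lambda=0$. In each later step, $C$ is the train built so far, and the edge shown is added together with the tail of its target.

| $w$ | $T[w]$ | $T_C[w]$ | $u_a$ | $\alpha$ | edge $a\xrightarrow{i}z$ | $\lambda$ |
|---|---|---|---|---|---|---|
| $002$ | $1$ | $0$ | $\varepsilon$ | $1$ | $\text{source}\xrightarrow{0}02$ | $1$ |
| $010$ | $-1$ | $0$ | $0$ | $1$ | $02\xrightarrow{1}0$ | $-1$ |
| $011$ | $1$ | $0$ | $01$ | $-1$ | $0\xrightarrow{1}\varepsilon$ | $-1$ |
| $012$ | $2$ | $0$ | $01$ | $-1$ | $0\xrightarrow{2}\varepsilon$ | $-2$ |
| $100$ | $2$ | $0$ | $\varepsilon$ | $1$ | $\text{source}\xrightarrow{1}00$ | $2$ |
| $101$ | $-1$ | $-2$ | $1$ | $2$ | $00\xrightarrow{0}1$ | $1/2$ |
| $102$ | $-1$ | $-4$ | $10$ | $1$ | $1\xrightarrow{2}\varepsilon$ | $3$ |
| $110$ | $1$ | $0$ | $1$ | $2$ | $00\xrightarrow{1}0$ | $1/2$ |
| $111$ | $0$ | $-1$ | $1$ | $2$ | $00\xrightarrow{1}1$ | $1/2$ |
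| $112$ | $2$ | $1$ | $1$ | $2$ | $00\xrightarrow{1}2$ | $1/2$ |

## B Proofs

**Proof of Lemma 3.** Under (H), every node but the sink has an outgoing edge. Under (L), every node but the source has an incoming edge. So both sides of the equivalence imply that the train is trim, and we assume this.

Suppose that $v_0<v_1<\cdots$ on level $k$, as is trivially the case for $k=d$. Label column $(i,b)$ of $H_k$ by the word $iv_b$. The labels increase from left to right, so by (2) the first non-zero entry of row $a$ is in the column labelled $v_a$. Hence $H_k$ is row-echelon if and only if $v_0<v_1<\cdots$ on level $k-1$. Its pivots are the weights of the edges with $v_a=iv_b$. By downward induction, (H) holds for all $k$ if and only if (N2) and the first half of (N1) hold. Assume that they do.

Suppose that $\pi_{k-1}$ lists level $k-1$ by strictly increasing $u_a$, as is trivially the case for $k=1$. Label the row of $L_k$ belonging to node $a$ and letter $i$ by the word $u_ai$. The labels increase from top to bottom, so by (2) the first non-zero entry in the column of node $c$ is in the row labelled $u_c$. Hence $L_k$ is column-echelon if and only if $\pi_k$ lists level $k$ by strictly increasing $u_c$.

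The last clause of (L) then says that every edge $f=(a\xrightarrow{i}b)$ with $u_ai=u_c$ has $b\leq c$. Since $\kappa(f)=u_cv_b$ and $\kappa(c)=u_cv_c$, this is (N3). By upward induction, (L) holds for all $k$ if and only if (N3) holds and every $\pi_k$ lists its level by strictly increasing $u_a$. Such permutations exist exactly when the second half of (N1) holds. ∎

**Proof of Lemma 4.** A path from the source to $a$ that reads $u_a$ has read $u_c$ when it reaches any of its nodes $c$. Otherwise, replacing its initial segment would give a smaller word. So every prefix of $u_a$ is some $u_c$, and by (N1) these prefixes determine the path.

Symmetrically, a path from the node named $y$ to the sink that reads $y$ has $v_c$ left to read at each of its nodes $c$. Its nodes are therefore the suffixes of $y$, and its edges have weight $1$ by (N2). ∎

**Proof of Proposition 5.** Write $w=w_m$. For $\lambda=0$, both (3) and $C^\lambda\in\mathcal N_m$ are clear. Let $\lambda\neq0$, and let $e$ be the edge $a\xrightarrow{i}z$. Call the nodes, edges and routes of $C$ *old*, and the other ones of $C^\lambda$ *new*.

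If $C$ is null, then $C^\lambda$ is a single route that reads $w$, with weights $\lambda,1,\dots,1$. It lies in $\mathcal N_m$ and satisfies (3) with $\alpha=1$. In the next two steps, we assume that $C$ is not null.

*Values.* The edge $e$ is new, since in $C$ it would have key $u_aiz=w$. It is the only new edge that leaves an old node. A new route therefore follows an old path to $a$, takes $e$, follows the tail of $z$ up to an old node, and then stays in $C$.

By Lemma 4, exactly one such route reads $u_aiz=w$, and all others read larger words. That route has weight $\alpha\lambda$, so (1) gives (3). It also contains every new node and edge. Hence $C^\lambda$ is trim, **the new nodes and edges have key $w$, and the old ones keep their keys**, which are smaller than $w$.

*Normality.* We check the conditions of Lemma 3. They still hold wherever only old nodes and edges are involved.

- (N1) Each level has at most one new node $c$, and $u_cv_c=w$. So $v_c$ is the name of $c$, which no old node has. The word $u_c$ is a prefix of $w$ longer than $u_a$, so by the choice of $a$ no old node has it either.
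- (N2) The new edges other than $e$ have weight $1$. The condition does not apply to $e$, because $u_av_a<w$ gives $v_a\neq iz$.
- (N3) A violation $\kappa(f)>\kappa(c)$ requires $f$ to be new and $c$ to be old. Then $u_c$ is a prefix of $\kappa(f)=w$ longer than $u_a$, contrary to the choice of $a$.

Thus $C^\lambda\in\mathcal N_m$.

*Injectivity.* For $D\in\mathcal N_m$, let $D^-$ be the union of the routes of $D$ that read words smaller than $w$, or the null train if there are none. We have seen that $(C^\lambda)^-=C$ in all cases. So $C^\lambda$ determines $C$, and then $\lambda$ by (3).

*Surjectivity.* Let $D\in\mathcal N_m$ and $C=D^-$. A node or edge on a retained route also retains its least route, hence its key. So $C$ is null or inherits (N1)–(N3), and $C\in\mathcal N_{m-1}$. Write $w=u_aiz$ as in the definition of insertion into $C$. If $D=C$, then $D=C^0$.

Otherwise, take any edge of $D$ outside $C$. All such edges have key $w$, so it lies on a route that reads $w$. Let $f=(a'\xrightarrow{j}b)$ be the first edge of this route outside $C$. Then $a'$ is a node of $C$, and
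$$u_{a'}\,j\,v_b=\kappa(f)=w.$$

We claim that $a'=a$. If $C$ is null, both are the source. If not, no node $c$ of $C$ has $u_c=u_{a'}j$, since (N3) in $D$ would give $w=\kappa(f)\leq\kappa(c)<w$. The words $u_c$ of $C$ are closed under prefixes, so $u_{a'}$ is the longest of them that is a prefix of $w$. This proves the claim.

Hence $f$ is the edge $a\xrightarrow{i}z$, and by Lemma 4 the rest of the route is the tail of $z$. Since the edge outside $C$ was arbitrary, $D$ is the union of $C$, the edge $f$ and this tail. That is, $D=C^\lambda$ with $\lambda$ the weight of $f$. ∎

**Proof of Theorem 8.** Each step on two adjacent cores preserves the products $C_k[i]C_{k+1}[j]$, hence the tensor, and increases no rank. After the first sweep, either $C_1$ is zero and so is the tensor, or (H) holds for all $k$.

The second sweep preserves (H). In $H_k$, it adds multiples of columns to later columns, and deletes zero columns. In $H_{k+1}$, it adds multiples of rows to earlier rows, and deletes rows. None of these operations changes the values or the relative order of the pivots of the remaining rows.

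Once a non-zero column $b$ of $M$ has been treated, its first non-zero entry is the last non-zero entry of its row. This remains true, since later steps on $M$ only involve columns to the right of $b$, which vanish in that row. The first non-zero entries of distinct columns therefore lie in distinct rows, and sorting the columns gives (L) for $k$. Later stages leave $C_k$ unchanged.

For $k=d$, the matrix $L_d$ has a single column. It is non-zero, because (H) gives every node but the sink an outgoing edge, so a route exists. Thus (L) holds for $k=d$ too, and the result is normal.

Finally, let $s_k=n_kr_{k-1}r_k$ for the input ranks. Stage $k$ of the first sweep costs $\mathcal O(r(s_{k-1}+s_k))$ field operations. Stage $k$ of the second treats at most $r_k^2$ pairs $(b,c)$, at a cost of $\mathcal O(n_kr_{k-1}+n_{k+1}r_{k+1})$ each, so it costs $\mathcal O(r(s_k+s_{k+1}))$. Summing over $k$ gives $\mathcal O(rs)$. ∎
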